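# Model Averaging Against All Sparse Linear Classifiers for Ultra-High-Dimensional Imbalanced Data with a Regular Majority Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimality results for model averaging in imbalanced classification concern the hinge loss and a given list of models. We give a guarantee for the misclassification cost itself, against every linear classifier of effective sparsity $s$. The minority distribution is arbitrary. The majority distribution is unknown, but exponential tilting must preserve its covariance and its central densities up to constant factors. This allows all nondegenerate Gaussian laws and many multimodal ones. Suppose that there are $p$ covariates and $n$ observations, of which $n_1$ are in the minority, and that a majority error costs no more than a minority error. A weighted vote of small models, computed in polynomial time, has risk at most a constant times the best sparse linear risk plus $O(s^2\log^9(np)/n_1)$. For each fixed $\epsilon$, a second polynomial-time version has factor $1+\epsilon$ and remainder $\{s\log(np)\}^{O(\epsilon^{-14})}/n_1$. Unless NP = RP, no polynomial-time method that returns a linear classifier has such a guarantee. A low-degree bound gives evidence that the order $s^2$ cannot be improved.

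*Key words and phrases:* Cost-sensitive classification, Imbalanced data, Model averaging, Oracle inequality, Sparsity.

## 1. Introduction

### 1.1 High-Dimensional Imbalanced Classification

When one class is rare and covariates are numerous, a natural benchmark is the best linear classifier built on a few covariates. It is hard to reach for three reasons. The misclassification cost is not convex, there are too many subsets to enumerate, and the minority sample is too small to check assumptions about its distribution.

Efficient methods are known to compete with the best linear classifier when the two errors have equal cost and the *pooled* covariate distribution is Gaussian or log-concave. For classifiers through the origin, Awasthi, Balcan and Long (2017) obtain a constant factor. Daniely (2015) and Diakonikolas et al. (2021) obtain $1+\epsilon$ in the spherical or Gaussian case. Arbitrary intercepts are treated by Zheng (2026) and in arXiv:2612.46328. These methods are not designed for $p>n$. Awasthi et al. (2016) allow $p>n$ and obtain a constant factor, for sparse classifiers through the origin under an isotropic log-concave pooled distribution.

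### 1.2 Model Averaging

Building on Zou et al. (2023), Chen, Liao, Xu and Yang (henceforth CLXY) average cost-sensitive support vector machines (CSSVMs) fitted along an $L_1$ solution path. They prove that their weights asymptotically minimize the out-of-sample hinge loss, at a rate that depends on the imbalance.

Their result does not compare the average with the subsets that the path omits. Nor does it control misclassification. If the two classes have equal means, Jensen's inequality shows that no linear score has smaller hinge risk than the best constant score. Yet a sparse linear classifier can then be nearly perfect, as in Theorem 3(b) below.

We make three contributions. The first two assume that the majority class satisfies Condition 1 of Section 3, and assume nothing about the minority class.

First, we construct a polynomial-time average whose misclassification cost is within a constant factor of that of every sparse linear classifier. The remainder is $s^2/n_1$ up to logarithms.

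Second, we lower the factor to $1+\epsilon$, with a remainder polynomial in $s\log(np)$ and inversely proportional to $n_1$. In both results, $p$ and the imbalance ratio may grow exponentially in a small power of $n_1$. We know of no earlier polynomial-time guarantee of either kind for $p>n$, even with a standard normal majority.

Third, we show that the output cannot be required to be linear unless NP = RP. This applies to selecting one linear model and also to averaging linear scores. We also prove a low-degree lower bound at the order $s^2$.

Several ingredients are borrowed:

- localization followed by polynomial approximation (Daniely, 2015), and one-sided polynomials with the hinge loss (Kanade and Thaler, 2014);
- $L_1$-constrained semidefinite relaxations from robust sparse estimation (Balakrishnan et al., 2017);
- the separate treatment of a few high-variance directions, used for confidence sets by Gao et al. (2025);
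- sparsification by sampling (Schapire et al., 1998), and entropy-smoothed boosting (Warmuth, Glocer and Vishwanathan, 2008).

The main new step is a multiscale search inside an $L_1$ ball. It uses the curvature of the majority's tail quantiles to show that each step either finds a useful small model or moves closer to the unknown classifier.

Section 2 describes the procedure, Section 3 states its properties, and Section 4 specifies the search. Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Model Setup and Model Averaging

We condition on the labels. The minority observations $\{x_i:i\in\mathcal I^+\}$ are $n_1$ independent draws from $Q$. Independently, the majority observations $\{x_i:i\in\mathcal I^-\}$ are $n_2\ge n_1$ independent draws from $P$. Both laws are on $\mathbb R^p$. Put $n=n_1+n_2\ge 8$ and $\ell=\log(np)$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $P$, and let $\hat P,\hat\mu,\hat\Sigma$ be the empirical versions. Write $|v|^2=v^T\Sigma v$ and $|v|_n^2=v^T\hat\Sigma v$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

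### 2.1 Cost-sensitive Risk

A classifier is identified with the region $A$ on which it predicts the minority class. As in CLXY, a minority error costs $1$ and a majority error costs $\bar C\in(0,1]$. The expected cost per minority observation is
$$R(A)=Q(A^c)+\lambda P(A),\qquad \lambda=\bar Cn_2/n_1 .$$
Always predicting the majority has risk $1$. The two costs recommended by CLXY give $\lambda=1$ and $\lambda=(n_2/n_1)^{1/2}$.

For $s\ge1$, the benchmark is
$$\xi_s=\inf_{H\in\mathcal H_s}R(H),\qquad \mathcal H_s=\big\{\{x:\beta^Tx\ge b\}:\ \|\beta\|_1^2\le s\,\beta^T\Sigma\beta,\ b\in\mathbb R\big\}.$$
We call $s$ the effective sparsity. If all $d\times d$ principal submatrices of $\Sigma$ have eigenvalues at least $d/s$, then $\mathcal H_s$ contains every linear classifier on $d$ covariates. It also contains every weighted average of linear scores with slopes of $L_1$ norm at most $r$, provided that the averaged score has majority variance at least $r^2/s$.

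### 2.2 Model Averaging by Voting

The procedure has two versions. Its tuning constants $B,k,G,\delta,D_*$ and $\epsilon$ are given in Section 4. If $n_1<D_*$, it returns the empty region. Otherwise, it assigns every point outside $\mathcal B=[-B,B]^p$ to the minority class. Let $\mathcal I=\{i\in\mathcal I^+:x_i\in\mathcal B\}$.

#### 2.2.1 Candidate Models

For a polynomial $f$, let $\|f\|_B$ be the sum of the absolute values of its coefficients in the variables $x/B$. This norm is submultiplicative and bounds $|f|$ on $\mathcal B$. Let $\mathcal P(k,G)$ contain the polynomials of degree at most $k$ with $\|f\|_B\le G$.

Each $f\in\mathcal P(k,G)$ is a convex combination of monomials in $x/B$ multiplied by $\pm G$. Let $\tilde f$ be the average of $\lceil22G^2\log n\rceil$ independent draws from this combination. Hoeffding's inequality gives
$$\Pr\{|\tilde f(x)-f(x)|>1\}\le n^{-10},\qquad x\in\mathcal B. \tag{2.1}$$
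A *candidate model* is a region $\{x\in\mathcal B:\min_{l\le3}\tilde f_l(x)\ge-1\}$. It uses $O(kG^2\log n)$ covariates. The class $\mathcal C$ of possible candidates is finite and nonrandom, and
$$\log|\mathcal C|\le D:=CkG^2\ell^2 .$$

Given weights $\omega_i\in(0,1)$ for $i\in\mathcal I$, put $\Omega=\sum_i\omega_i$ and $\lambda_\omega=\bar Cn_2/\Omega$. Let $Q_\omega$ give mass $q_i=\omega_i/\Omega$ to $x_i$. A *proposal* is a list of at most three polynomials in $\mathcal P(k,G-2)$. Its *gain* is
$$Q_\omega(\min_l f_l\ge0)-\lambda_\omega\hat P(\min_l f_l\ge-2).$$
To convert a proposal into a candidate $A$, redraw the $\tilde f_l$ until $|\tilde f_l-f_l|\le1$ at all observations in $\mathcal B$. This takes at most two draws on average. Then $Q_\omega(A)-\lambda_\omega\hat P(A)$ is at least the gain.

#### 2.2.2 Cost-sensitive Weight Choice

Put $\tau=\epsilon/\ell$ and $\psi(y)=\tau\log\{1+e^{(1-y)/\tau}\}$, a smoothed hinge loss. For a nonnegative combination $h$ of candidate indicators, define
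$$J(h)=\sum_{i\in\mathcal I}\psi(h(x_i))+\bar C\sum_{i\in\mathcal I^-}h(x_i).$$
Starting from $h=0$, repeat the following steps.

1. Set $\omega_i=-\psi'(h(x_i))$. Stop if $\Omega<D_*$.
2. Run the search of Section 4. Stop if no proposal has gain at least $\delta$.
3. Convert such a proposal into a candidate $A$, and add $\delta\tau1_A$ to $h$.
4. Replace $h$ by $rh$, where $r\in[0,1]$ minimizes $J(rh)$.

Let $A_1,\dots,A_K$ be the candidates obtained, and write $h_w=\sum_jw_j1_{A_j}$. Choose $\hat w\ge0$ to minimize
$$SH(w)=\sum_{i\in\mathcal I}\{1-h_w(x_i)\}_++\bar C\sum_{i\in\mathcal I^-}h_w(x_i).$$
This is half the cost-sensitive hinge loss of the score $2h_w-1$ on these observations. The final classifier is the weighted vote
$$\hat A=\mathcal B^c\cup\{h_{\hat w}\ge\hat y\},$$
where $\hat y\in(0,1]$ minimizes the training misclassification cost.

## 3. Theoretical Properties

Let $P_\theta(dx)\propto e^{\theta^Tx}P(dx)$ denote an exponential tilt of the majority law.

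**Condition 1.** The law $P$ has all exponential moments, $\Sigma$ is nonsingular, and the covariates are scaled so that $E_PX_j^2\le1$. There is a $\kappa\ge1$ such that, whenever $|v|=1$:

(i) the variance of $v^TX$ under $P_\theta$ lies in $[\kappa^{-1},\kappa]$ for every $\theta$;

(ii) under $P_{rv}$, for every $r\in\mathbb R$, the variable $v^TX$ has a continuous density whose value at its mean lies in $[\kappa^{-1},\kappa]$.

No sparsity or eigenvalue bound is imposed on $\Sigma$. After scaling, the following laws satisfy the condition with $\kappa$ independent of $p$.

- Every nondegenerate Gaussian law satisfies it.
- So does a density $e^{-V}$ with $\Gamma\preceq\nabla^2V\preceq\kappa'\Gamma$ for some $\Gamma\succ0$. Part (i) follows from the Brascamp–Lieb and Cramér–Rao inequalities, and (ii) from log-concavity of the marginals.
- So does $X=U+Z$, where $Z\sim N(0,\Gamma)$ is independent of $U$, $\Gamma\succ0$, and all tilts of $U$ have covariance at most $\kappa'\Gamma$. Tilting preserves independence and only shifts $Z$, which gives (i). The bounded normal density and Jensen's inequality give (ii).

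The last class includes Gaussian location mixtures with any number of components and bounded Mahalanobis diameter. It also includes independent dummy variables observed with $N(0,\sigma^2I)$ noise, for fixed $\sigma$. Condition 1 excludes heavy tails and bounded supports, so it is not implied by the conditions of CLXY.

The procedure is given $s$ and $\kappa$. Below, $C$, $c$ and the constants in $\asymp$ are positive and depend only on $\kappa$.

**Theorem 1.** *Under Condition 1, for every $Q$ and every $\bar C\in(0,1]$, Version I runs in expected time polynomial in $n$ and $p$. With probability at least $1-C/n$,*
$$R(\hat A)\le C\xi_s+\frac{Cs^2\log^9(np)}{n_1}.$$

**Theorem 2.** *Under Condition 1, for every $Q$, every $\bar C\in(0,1]$ and every $\epsilon\in(0,1/2]$, Version II, run with accuracy parameter $c\epsilon$, takes expected time polynomial in $n$ and $(p+1)^{C\epsilon^{-14}}$. With probability at least $1-C/n$,*
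$$R(\hat A)\le(1+\epsilon)\xi_s+\frac{\{s\log(np)\}^{C\epsilon^{-14}}}{n_1}.$$

**Remark 1.** Suppose that $\kappa$ is fixed, $n_1\to\infty$, $s\log(np)=n_1^{o(1)}$, and $\xi_s\ge n_1^{-1+\gamma}$ for some $\gamma>0$. Then $R(\hat A)/\xi_s\le1+\epsilon+o_p(1)$ for each fixed $\epsilon$. Weak and strong imbalance need no separate treatment, because $n_2$ enters the remainder only through $\log n$.

The next theorem concerns the form of the output and the order $s^2$.

**Theorem 3.** *Let $P=N(0,I_p)$ and $\lambda=1$.*

*(a) Fix $C',c'>0$. Unless NP = RP, no randomized polynomial-time procedure returns a halfspace $\hat H$ satisfying $R(\hat H)\le C'\xi_s+(s\ell)^{C'}/n_1^{c'}$ with probability at least $2/3$ for all $p,s,Q$ and $n_1=n_2$.*

*(b) Fix $\gamma\in(0,1)$, and let $s$ be an integer with $s^2\le p$. There is a prior on laws $Q$, each with mean zero and $\xi_s\le\gamma$, that has the following property. Let $E_1$ denote expectation under this prior and $E_0$ expectation under $Q=P$. Every polynomial $\varphi$ in the data of degree at most $c_\gamma s^2/n_1$ satisfies*
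$$(E_1\varphi-E_0\varphi)^2\le(s^2/p)\operatorname{Var}_0\varphi ,$$
*where $c_\gamma>0$ depends only on $\gamma$.*

**Remark 2.** When $Q=P$ and $\lambda=1$, every classifier has risk $1$. A method with risk below $1/2$ under the prior would therefore distinguish the two cases on a small holdout sample. Part (b) shows that polynomials of logarithmic degree cannot separate them when $n_1\log p\ll s^2\ll p$. This is evidence of computational hardness, and it does not rule out all algorithms. The same barrier is known in robust sparse mean estimation (Diakonikolas, Kane and Stewart, 2017).

## 4. Implementation

**Tuning constants.** Put
$$B=C\sqrt\ell,\qquad S=2\sqrt{\kappa s\ell},\qquad a_0=C\epsilon^{-4},\qquad \delta=\frac{\epsilon}{32\sqrt{\kappa\ell}}.$$

- Version I uses $\epsilon=1/2$, $k=2$, $G=C(SB)^2$, $D_*=C\ell D$ and a small constant $c_1$.
- Version II uses $\eta=e^{-Ca_0}$, an even degree $k\asymp\epsilon^{-14}$, $G_0=(CSB)^k$, $G=5G_0/\eta$, $D_*=D^2$ and $c_1=1$.

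Two further large constants, $t_0$ and $C_1$, appear below. Constants are fixed in the order $B,t_0,C_1,a_0,c_1,\eta,k,G,D,D_*$.

**Scores.** Given $\omega$, define $t\ge t_0$ and $\alpha$ by
$$\alpha=e^{-t^2/2}/t=\min\{e^{-t_0^2/2}/t_0,\ c_1/\lambda_\omega\}.$$
Let
$$\hat\rho(\theta)=\min_b\big[b+\alpha^{-1}E_{\hat P}\{\theta^T(X-\hat\mu)-b\}_+\big].$$
This is the empirical conditional value-at-risk of Rockafellar and Uryasev (2000). It is convex and nonnegative, and its subgradients are convex combinations of the vectors $x_i-\hat\mu$, $i\in\mathcal I^-$. Define
$$\hat F=\hat\rho^2/t^2,\qquad \hat\sigma_\theta(x)=2\theta^T(x-\hat\mu)-\hat F(\theta)-t^2 .$$

**The search.** First propose the zero polynomial. Then grow a tree of nodes $(u,a)$ from the root $(0,\kappa t^2)$. Any proposal whose norm exceeds $G-2$ is discarded.

At a node with $a>a_0$, choose $g\in\partial\hat F(u)$. Put $z(x)=x-\hat\mu-g/2$, $z_i=z(x_i)$ and $m=\lceil\sqrt a\rceil$. With sums restricted to $\{i\in\mathcal I:\hat\sigma_u(x_i)\ge-a\}$, solve
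$$\max_{V\succeq0}\ \sum_iq_i\min(C_1a^{5/4},z_i^TVz_i)\quad\text{subject to}\quad \hat\Sigma^{1/2}V\hat\Sigma^{1/2}\preceq I,\ \ \operatorname{tr}(\hat\Sigma V)\le m,\ \ \|V\|_1\le S^2. \tag{4.1}$$
Propose the pair $(\hat\sigma_u+a,\ z^TVz-C_1a)$.

A small multiple of $I$ is strictly feasible in (4.1), so the value equals that of the dual program
$$\begin{gathered}\min\ C_1a^{5/4}\sum_iq_i(1-b_i)+\operatorname{tr}M+mr+S^2\|Z\|_\infty\\ \text{subject to}\quad \sum_iq_ib_iz_iz_i^T\preceq\hat\Sigma^{1/2}(M+rI)\hat\Sigma^{1/2}+Z.\end{gathered} \tag{4.2}$$
Here $b_i\in[0,1]$, $M\succeq0$, $r\ge0$ and $Z$ is symmetric. Let the rows of $W$ be the leading $\min(m,p)$ orthonormal eigenvectors of an optimal $M$. For every integer vector $j$ with $\|j\|_\infty\le\sqrt{2a}+1$, solve, if it is feasible,
$$\min_\theta\ \hat F(\theta)-g^T\theta\quad\text{subject to}\quad\|\theta\|_1\le S,\ \ |\theta-u|_n^2\le2a,\ \ \|W\hat\Sigma^{1/2}(\theta-u)-j\|_\infty\le1. \tag{4.3}$$
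Its solution $u'$ gives the child $(u',a^{9/10})$ and the proposal $\hat\sigma_{u'}-a^{7/8}$.

A node with $a\le a_0$ is a leaf. At a leaf, make the two proposals $\hat\sigma_u-a_0$ and $\hat\sigma_u+a_0$. Version II also fits a local $L_1$-norm CSSVM with polynomial features:
$$\max_{f\in\mathcal P(k,G_0)}\ E_{Q_\omega}\big[1_{\{|\hat\sigma_u|\le a_0\}}\min(1,f)\big]-\lambda_\omega E_{\hat P}\big[1_{\{|\hat\sigma_u|\le a_0+2\}}(f+2\eta)_+\big]. \tag{4.4}$$
It then proposes $(a_0-\hat\sigma_u,\ a_0+\hat\sigma_u,\ (f-y)/\eta)$ with the best $y\in[0,1]$. Averaging over $y$ shows that this proposal has gain at least the value of (4.4).

**Running time.** Since $\lambda_\omega\le n/D_*$, we have $n\alpha\ge cD_*\ge1$ and $t^2\le2\log n$. A node has at most $\exp(C\sqrt a\log a)$ children, and $a$ at least halves at each level. The tree therefore has at most $\exp(C\sqrt{\log n}\log\log n)\le Cn$ nodes. Programs (4.1)–(4.3) are convex and of polynomial size, and (4.4) is a linear program with $O\{n+(p+1)^k\}$ variables. As is customary, we treat them as solved exactly. Their data are polynomially bounded, and the proofs leave room for inverse-polynomial errors.

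## 5. Conclusion

Under one regularity condition on the majority class, a vote over polylogarithmically many small models nearly matches the misclassification cost of the best sparse linear classifier. The vote is computable in polynomial time, and the required minority sample grows only polylogarithmically with the dimension and the imbalance. The result is theoretical: the constants are large, the exponent $14$ has not been optimized, and we report no experiments. Heavy-tailed majority classes are not covered.

## Supplementary Material

### Part A. Tails of the Majority Class

Write $\bar x=x-\mu$ and $\Lambda(\theta)=\log E_Pe^{\theta^T\bar X}$. Condition 1(i) says that $\kappa^{-1}\Sigma\preceq\nabla^2\Lambda\preceq\kappa\Sigma$. For $t\ge t_0$ and $\alpha=e^{-t^2/2}/t$, define
$$\rho(\theta)=\inf_{r>0}\{r\Lambda(\theta/r)+rt^2/2\},\qquad F=\rho^2/t^2,\qquad \sigma_\theta(x)=2\theta^T\bar x-F(\theta)-t^2 .$$
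The function $\rho$ is convex and positively homogeneous.

Fix $|v|=1$, and let $I$ be the Legendre transform of $r\mapsto\Lambda(rv)$. Then $I(0)=I'(0)=0$, $\kappa^{-1}\le I''\le\kappa$ and $I(\rho(v))=t^2/2$. Hence
$$t/\sqrt\kappa\le\rho(v)\le\sqrt\kappa\,t,\qquad I(y')-I(y)\asymp y'^2-y^2\quad(0\le y\le y'). \tag{A.1}$$
The tilt with parameter $I'(y)v$ gives $v^T\bar X$ mean $y$ and multiplies its density at $y$ by $e^{I(y)}$. By Condition 1(ii), the density $p_v$ of $v^T\bar X$ satisfies the first relation below, and integration gives the second:
$$p_v(y)\asymp e^{-I(y)}\quad(y\in\mathbb R),\qquad P(v^T\bar X\ge y)\asymp\frac{e^{-I(y)}}{1+y}\quad(y\ge0). \tag{A.2}$$
Choosing first $C$ and then $t_0$ large, we obtain
$$P\{v^T\bar X\ge\rho(v)+y/t\}\le C\alpha e^{-cy}\quad(y\ge0),\qquad P\{v^T\bar X\ge\rho(v)-C/t\}\ge4\alpha. \tag{A.3}$$

**Lemma 1.** *(a) The function $F$ is differentiable, and $F(u+h)-F(u)-h^T\nabla F(u)\asymp|h|^2$ for all $u,h$.*

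*(b) For all $\theta$ and all $y\ge0$, we have $P(\sigma_\theta\ge y)\le C\alpha e^{-cy}$ and $P(\sigma_\theta\ge-y)\le C\alpha e^{Cy}$.*

*Proof.* (a) Let $\theta\ne0$ and $v=\theta/|\theta|$. The minimizing $r$ satisfies $|\theta|/r=I'(\rho(v))\asymp t$, and it is smooth in $\theta$ by the implicit function theorem. Partial minimization of the Hessian of $r\Lambda(\theta/r)$ gives
$$h^T\nabla^2\rho(\theta)h=r^{-1}\min_b(h-b\theta)^T\nabla^2\Lambda(\theta/r)(h-b\theta)\asymp\frac t{|\theta|}|h_\perp|^2 .$$
Here $h_\perp$ is the part of $h$ that is $\Sigma$-orthogonal to $\theta$. Thus
$$h^T\nabla^2F(\theta)h\asymp t^{-2}(h^T\nabla\rho)^2+|h_\perp|^2 .$$
Convexity and homogeneity give $|h^T\nabla\rho|\le Ct|h|$ for all $h$, and $\theta^T\nabla\rho=\rho(\theta)\ge ct|\theta|$. These imply $|h-h_\perp|\le C(t^{-1}|h^T\nabla\rho|+|h_\perp|)$, so the display is $\asymp|h|^2$. Since $F$ is homogeneous of degree two, its gradient is continuous at zero. Integration along segments proves (a).

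(b) Let $\theta\ne0$ and $y>-t^2$. By the arithmetic–geometric mean inequality, $\sigma_\theta(x)\ge y$ implies
$$v^T\bar x\ge y':=\rho(v)(1+y/t^2)^{1/2}.$$
The difference $y'^2-\rho(v)^2$ has the sign of $y$ and magnitude $\asymp|y|$. For $y<0$, we also have $\{1+\rho(v)\}/(1+y')\le1+C|y|^{1/2}$. Both bounds now follow from (A.1) and (A.2). The cases $y\le-t^2$ and $\theta=0$ are immediate because $\alpha e^{t^2}\ge1$. ∎

With $z^0(x)=\bar x-\nabla F(u)/2$, part (a) gives
$$-C|h|^2\le\sigma_{u+h}(x)-\sigma_u(x)-2h^Tz^0(x)\le0. \tag{A.4}$$

### Part B. The Majority Sample

Assume $n_1\ge D_*$, since Theorems 1 and 2 are otherwise trivial. The covariates are sub-Gaussian, so $P(\mathcal B^c)\le n^{-2}$. With probability at least $1-C/n$, all majority observations lie in $\mathcal B$, and
$$\|\hat\mu-\mu\|_\infty+\|\hat\Sigma-\Sigma\|_\infty\le C\sqrt{\ell/n}\le(2S)^{-2}. \tag{B.1}$$

Bernstein's inequality and a union bound give a second event of probability at least $1-C/n$. On it, $\hat P(A)\le(1+\epsilon/16)P(A)+CD/(\epsilon n)$ for all $A\in\mathcal C$, and the same holds with $P$ and $\hat P$ exchanged. Average these inequalities over the sampling in (2.1). For all $f_1,f_2,f_3\in\mathcal P(k,G)$, this gives
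$$\hat P(\min_lf_l\ge0)\le(1+\epsilon/16)P(\min_lf_l\ge-2)+\frac{CD}{\epsilon n}, \tag{B.2}$$
and again the same with $P$ and $\hat P$ exchanged.

We also require (B.2) with $(k,G,\epsilon)$ replaced by $(1,CSB,1)$. Its remainder is then $C(SB)^2\ell^2/n$. Let $\mathcal E$ be the intersection of these events.

**Lemma 2.** *On $\mathcal E$, suppose that $\Omega\ge D_*$, $\|\theta\|_1\le2S$ and $|\theta|\le4\sqrt\kappa\,t$. Then $|\hat F(\theta)-F(\theta)|\le C$ and $\sup_x|\hat\sigma_\theta(x)-\sigma_\theta(x)|\le C$.*

*Proof.* The case $\theta=0$ is trivial. Put $Y=\theta^T\bar X$. By (A.3),
$$P\{Y\ge\rho(\theta)-C\}\ge4\alpha,\qquad P\{Y\ge\rho(\theta)+y\}\le C\alpha e^{-cy}.$$
We have $|Y|\le4SB$ on $\mathcal B$, $\rho(\theta)\le Ct^2\le CSB$, and $n\alpha\ge cD_*\ge C(SB)^3\ell^2$. The linear case of (B.2) therefore gives $\hat P\{Y\ge\rho(\theta)-C\}\ge\alpha$. Integrating it over $y\in[0,4SB]$ also gives
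$$E_{\hat P}\{Y-\rho(\theta)-2\}_+\le C\alpha+C(SB)^3\ell^2/n\le C\alpha .$$
Since $|\theta^T(\hat\mu-\mu)|\le1$, these two bounds yield $|\hat\rho(\theta)-\rho(\theta)|\le C$. The claims follow because $\rho(\theta)\le Ct^2$. ∎

### Part C. The Search Finds a Useful Candidate

**Proposition 1.** *On $\mathcal E$, let $\Omega\ge D_*$. Suppose that some $H\in\mathcal H_s$ satisfies*

- *$Q_\omega(H)\ge1/2$ and $\lambda_\omega P(H)\le c_1$, for Version I; or*
- *$Q_\omega(H)-\lambda_\omega P(H)\ge\epsilon$, for Version II.*

*Then some proposal has gain at least $\delta$.*

*Proof.* Suppose that every gain is less than $\delta$. Our constants ensure $\lambda_\omega CD/(\epsilon n)\le CD/(\epsilon D_*)\le\delta$. By (B.2), every proposal satisfies
$$Q_\omega(\min_lf_l\ge0)<2\lambda_\omega P(\min_lf_l\ge-4)+2\delta. \tag{C.1}$$
The zero polynomial has gain $1-\lambda_\omega$. Hence $\lambda_\omega>1/2$, and $H$ is neither empty nor the whole space. In both versions, $Q_\omega(H)\ge\epsilon$, $\lambda_\omega P(H)\le c_1$ and $\lambda_\omega\alpha\le c_1\le1$.

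*Step 1: The target.* Write $H=\{v^T\bar x\ge b\}$ with $|v|=1$ and $\|v\|_1\le\sqrt s$. Put $\theta^*=t^2v/\rho(v)$. Then
$$|\theta^*|^2\le\kappa t^2,\qquad\|\theta^*\|_1\le S,\qquad\sigma_{\theta^*}(x)=\frac{2t^2}{\rho(v)}\{v^T\bar x-\rho(v)\}.$$
Thus $H=\{\sigma_{\theta^*}\ge y_0\}$ for some $y_0$.

If $\alpha=c_1/\lambda_\omega$, then $P(H)\le\alpha$, so $y_0\ge-C$ by (A.3). Lemma 2 then gives $\hat\sigma_{\theta^*}\ge-C$ on $H$. In the remaining case, $t=t_0$ and $\lambda_\omega\le C$. The root is then a leaf, and Steps 2 and 3 are not needed.

Call a node $(u,a)$ *good* if $|u-\theta^*|^2\le a$, and define its *loss* as $Q_\omega(H\cap\{\hat\sigma_u<-a\})$. The root is good and has loss zero. At a good node, Lemma 2 applies to $u$ and to every feasible point of (4.3). Also $\|g\|_\infty\le CB$, so the scores have norm at most $CSB$ and $\|z^TVz\|_B\le C(SB)^2$. No proposal made at a good node is discarded.

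*Step 2: At a good node with $a>a_0$, the value of (4.1) is at most $2C_1a$.*

Let $V$ solve (4.1). For a Euclidean unit vector $e$, put $h=V^{1/2}e$. Then $|h|_n\le1$ and
$$\|h\|_1\le\max_{\varsigma\in\{-1,1\}^p}(\varsigma^TV\varsigma)^{1/2}\le S .$$
By (B.1), $|h|^2\le2$ and $\operatorname{tr}(\Sigma V)\le m+1$. Lemmas 1 and 2 give
$$g^Th\le\hat F(u+h)-\hat F(u)\le h^T\nabla F(u)+C .$$
This holds for every $e$, so $\|V^{1/2}(z-z^0)\|_2\le C$. Hence the event $\{\hat\sigma_u\ge-a-4,\ z^TVz\ge C_1a-4\}$ is contained in
$$E=\{x:\sigma_u(x)\ge-2a,\ \|V^{1/2}z^0(x)\|_2\ge\sqrt{C_1a}/2\}.$$

Fix $x\in E$. Let $e$ be the direction of $V^{1/2}z^0(x)$, and decompose a standard normal vector as $\zeta=\zeta_1e+\zeta'$ with $\zeta'\perp e$. By independence and Markov's inequality, with probability at least $e^{-2a}$,
$$\sqrt a\le\zeta_1\le\sqrt a+1,\qquad |V^{1/2}\zeta'|^2\le2(m+1).$$
On this event, $h=V^{1/2}\zeta$ satisfies $|h|^2\le Ca$ and $2h^Tz^0(x)\ge\sqrt{C_1}\,a$. By (A.4), $\sigma_{u+h}(x)\ge(\sqrt{C_1}-C)a$. The law of $h$ does not depend on $x$, so Fubini's theorem and Lemma 1(b) give
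$$e^{-2a}P(E)\le C\alpha\exp\{-c(\sqrt{C_1}-C)a\}.$$
The constants here do not depend on $C_1$. For large $C_1$, we obtain $P(E)\le C\alpha e^{-a}$.

Since $a_0<a\le2\kappa\ell$, inequality (C.1) now gives
$$Q_\omega(\hat\sigma_u\ge-a,\ z^TVz\ge C_1a)\le Ce^{-a}+2\delta\le a^{-1/4}.$$
The value of (4.1) is therefore at most $C_1a+C_1a^{5/4}a^{-1/4}=2C_1a$.

*Step 3: A good node with $a>a_0$ and loss at most $\epsilon/4$ has a good child whose loss is larger by at most $Ca^{-1/4}$.*

By (B.1), $\theta^*$ is feasible in (4.3) for some $j$. Let $u'$ be the corresponding solution, and put $d=u'-\theta^*$. Then
$$\|d\|_1\le2S,\qquad|d|_n^2\le8a,\qquad\|W\hat\Sigma^{1/2}d\|_2^2\le4m .$$
By Step 2, the value of (4.2) is at most $2C_1a$. The eigenvalues of $M$ after the first $m$ are at most $\operatorname{tr}M/m$. Therefore
$$\sum_iq_i(1-b_i)\le2a^{-1/4},\qquad\sum_iq_ib_i(d^Tz_i)^2\le2C_1a(4m+8a/m+4)\le Ca^{3/2}.$$
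Markov's inequality gives
$$Q_\omega(\hat\sigma_u\ge-a,\ |d^Tz|>a^{7/8})\le Ca^{-1/4}. \tag{C.2}$$

Let $\phi(\theta)=\hat F(\theta)-g^T\theta$. The midpoint of $u'$ and $\theta^*$ is feasible, so Lemmas 1(a) and 2 give
$$\phi(u')\le\phi\Big(\frac{u'+\theta^*}2\Big)\le\frac{\phi(u')+\phi(\theta^*)}2-c|d|^2+C .$$
Moreover, $\hat\sigma_{u'}=\hat\sigma_{\theta^*}+2d^Tz+\phi(\theta^*)-\phi(u')$. On the set $H\cap\{\hat\sigma_u\ge-a,\ |d^Tz|\le a^{7/8}\}$ we thus have
$$\hat\sigma_{u'}\ge c|d|^2-2a^{7/8}-C. \tag{C.3}$$
By (C.2), this set has $Q_\omega$-mass at least $\epsilon/2$.

If $|d|^2>a^{9/10}$, the right side of (C.3) exceeds $a^{7/8}$. Applying (C.1), Lemma 2 and Lemma 1(b) to the proposal $\hat\sigma_{u'}-a^{7/8}$ would give $\epsilon/2<Ce^{-ca^{7/8}}+2\delta$, which is false. So the child is good. The right side of (C.3) is always at least $-a^{9/10}$, so (C.2) bounds the increase in loss.

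The values of $a$ at least halve along a path, so the increases sum to at most $Ca_0^{-1/4}\le\epsilon/8$. By induction, some good leaf satisfies
$$|u-\theta^*|^2\le a_0,\qquad Q_\omega(H\cap\{\hat\sigma_u<-a_0\})\le\epsilon/8. \tag{C.4}$$

*Step 4: Version I.* At this leaf, $Q_\omega(\hat\sigma_u\ge-a_0)\ge7/16$. By (C.1), Lemma 2 and Lemma 1(b), the same quantity is less than $Cc_1e^{Ca_0}+2\delta$. This is a contradiction for small $c_1$.

*Step 5: Version II.* Applying (C.1) to the proposal $\hat\sigma_u-a_0$ gives $Q_\omega(\hat\sigma_u\ge a_0)\le\epsilon/8$. With (C.4), this yields
$$Q_\omega(H\cap\{|\hat\sigma_u|\le a_0\})\ge Q_\omega(H)-\epsilon/4. \tag{C.5}$$
Restrict the measure $\lambda_\omega P$ to the band $\{|\hat\sigma_u|\le a_0+4\}$, and let $\nu$ be its image under $\sigma_{\theta^*}$. It has three properties.

(i) Its total mass is at most $e^{Ca_0}$, by Lemma 1(b).

(ii) Its density is at most $C$ on $[y_0-1,\infty)$. If $t=t_0$ and $\lambda_\omega\le C$, this is immediate from (A.2). Otherwise $y_0\ge-C$. Convexity then gives $I\ge t^2/2-C$ on the corresponding range of $v^T\bar x$, so the density is at most $C\lambda_\omega e^{-t^2/2}/t\le C$.

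(iii) For $y\ge Ca_0$, its mass outside $(-y,y)$ is at most $Ce^{-cy^2/a_0}$. To see this, put $h=\theta^*-u$. On the band, $|\sigma_u|\le2a_0$, so $|\sigma_{\theta^*}|\ge y$ implies $|h^Tz^0|\ge y/4$ by (A.4). For one choice of sign, (A.4) then gives $\sigma_{u\pm rh}\ge-2a_0+ry/2-Cr^2a_0$. Taking $r$ to be a small multiple of $y/a_0$ makes this at least $cy^2/a_0$, and Lemma 1(b) applies.

We use the following approximation result (Diakonikolas et al., 2010). For $\gamma,\eta\in(0,1/2)$, some polynomial of degree $O\{\gamma^{-1}\log(1/\eta)\}$ maps $[-1,1]$ into $[0,1]$, is at most $\eta$ on $[-1,-\gamma]$, and is at least $1-\eta$ on $[\gamma,1]$.

Put $L=C_2a_0^2/\epsilon$ with $C_2$ large. Suppose first that $y_0\ge-L/4$, and set $y_1=\min(y_0,L/4)$. Rescaling gives a polynomial $\pi$ with values in $[0,1]$ on $[-L,L]$ such that
$$\pi\le\eta\ \text{ on }[-L,y_1-c\epsilon],\qquad\pi\ge1-\eta\ \text{ on }[y_1,L].$$
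Its degree is at most an even integer $k\asymp La_0/\epsilon$, with constants that do not depend on $C_2$. This defines $k\asymp\epsilon^{-14}$.

Chebyshev's extremal inequality gives $|\pi(y)|\le(2|y|/L)^k$ for $|y|\ge L$. Hence
$$\chi(y)=\pi(y)+\eta+2(2y/L)^k$$
majorizes $1_{[y_0,\infty)}$ on the whole line. It also satisfies
$$\chi(y)\le\begin{cases}1_{\{y\ge y_1-c\epsilon\}}+2\eta+2^{1-k},&|y|\le L/4,\\ 5(4|y|/L)^k,&|y|>L/4.\end{cases}$$
For large $C_2$, property (iii) bounds the integral over the second range by
$$C\sum_{j\ge1}(j+1)^ke^{-cj^2L^2/a_0}\le C\sum_{j\ge1}e^{jk-2jk}\le Ce^{-k}.$$
On the first range, use (i) for the constant terms. For the indicator, use (ii) if $y_1=y_0$, and (iii) otherwise. With our choices of $\eta$ and $c$, we obtain
$$\int(\chi+4\eta)\,d\nu\le\lambda_\omega P(H)+\epsilon/8. \tag{C.6}$$
If $y_0<-L/4$, then $\chi=1$ satisfies (C.6), by (i) and (iii).

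A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ has absolute coefficient sum at most $C^k$. Thus $f=\chi(\sigma_{\theta^*})$ belongs to $\mathcal P(k,G_0)$. Since $f\ge1_H$, the first term of (4.4) is at least $Q_\omega(H)-\epsilon/4$, by (C.5).

For the second term, apply (B.2) to $a_0+2\pm\hat\sigma_u$ and $(f+2\eta-y)/\eta$, and integrate over $y\in[0,G_0+1]$. This bounds the term by
$$(1+\epsilon/16)\int(\chi+4\eta)\,d\nu+\frac{C(G_0+1)D}{\epsilon D_*}\le\lambda_\omega P(H)+\epsilon/4 .$$
So (4.4) has value at least $\epsilon/2>\delta$, a contradiction. ∎

### Part D. Proofs of Theorems 1 and 2

*Number of candidates.* At the start of each round,
$$\bar C\sum_{i\in\mathcal I^-}h(x_i)\le\sum_{i\in\mathcal I}\omega_ih(x_i).$$
This is trivial if $h=0$, and otherwise it is the first-order condition for the rescaling step. With $\mathsf e$ denoting binary entropy,
$$\psi(h(x_i))+\omega_ih(x_i)=\omega_i+\tau\mathsf e(\omega_i),\qquad\mathsf e(\omega)\le\omega\log(e/\omega)\le\omega\log n+1/n .$$
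Therefore
$$J(h)\le(1+\epsilon)\Omega+1. \tag{D.1}$$

We have $\psi''\le-\psi'/\tau$, and $-\psi'$ is decreasing. Adding $\delta\tau1_A$ thus lowers $J$ by at least
$$\delta^2\tau\Omega-\delta^2\tau\Omega/2\ge\delta^2\tau J/6 .$$
Initially $J\le2n$, and $J\ge\tau\Omega\ge1$ while the procedure continues. Hence $K\le C\ell^3\epsilon^{-3}\le D$. Together with Section 4, this proves the running-time claims.

*Training cost.* Work on $\mathcal E$. Fix a nonrandom $H\in\mathcal H_s$ with $R(H)\le\xi_s+1/n_1$, and put
$$N_H=\#\{i\in\mathcal I^+:x_i\notin H\}+\bar Cn_2P(H).$$
Since $\omega_i\le1$, we have $\Omega\{Q_\omega(H^c)+\lambda_\omega P(H)\}\le N_H$. At termination, either $\Omega<D_*$ or the hypothesis of Proposition 1 fails for $H$. So
$$\Omega\le D_*+\Gamma N_H,$$
where $\Gamma=1/c_1$ in Version I and $\Gamma=1/(1-\epsilon)$ in Version II.

Let $N(A)$ be the training misclassification cost of $A$. Averaging over the cutoff $y\in(0,1]$ and using (D.1),
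$$N(\hat A)\le SH(\hat w)\le J(h)\le(1+\epsilon)(D_*+\Gamma N_H)+1 .$$

*Out-of-sample cost.* There are at most $2^{(K+1)^2}$ threshold functions of $K$ binary variables. So $\hat A$ belongs to a nonrandom class whose log-cardinality is at most $D'=C\ell^3\epsilon^{-3}D$. Apply Bernstein's inequality and a union bound to each sample, and use $\bar C\le1$. With probability at least $1-C/n$,
$$n_1R(\hat A)\le(1+\epsilon)N(\hat A)+CD'/\epsilon,\qquad N_H\le(1+\epsilon)n_1R(H)+C\ell/\epsilon .$$
Combining the last two displays gives
$$R(\hat A)\le(1+\epsilon)^3\Gamma\xi_s+C(D_*+D'/\epsilon)/n_1 .$$

In Version I, $G\le Cs\ell^2$ and $D\le Cs^2\ell^6$, so $D_*+D'\le Cs^2\ell^9$. In Version II, $D_*+D'/\epsilon\le(s\ell)^{C\epsilon^{-14}}$. Replacing $\epsilon$ by $c\epsilon$ completes the proof. ∎

### Part E. Proof of Theorem 3

(a) Guruswami and Raghavendra (2009) prove the following for every fixed $\gamma>0$. Given labeled points $(a_i,y_i)\in\{-1,1\}^d\times\{-1,1\}$, of which some halfspace classifies a fraction $1-\gamma$ correctly, it is NP-hard to find a halfspace that classifies a fraction $1/2+\gamma$ correctly.

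A halfspace on the cube has integer coefficients of size $2^{O(d\log d)}$ and margin at least one. So some $\beta$ of that size has $y_i\beta^T(1,a_i)\ge1$ on a fraction $1-\gamma$ of the points. Let $p=s=d+1$, and let $Q$ be uniform on the points $Ty_i(1,a_i)$, where $T=2^{C_\gamma d^2}$. The halfspace $\{\beta^Tx\ge T\}$ lies in $\mathcal H_s$ and shows that $\xi_s\le2\gamma$.

Choose $\gamma$ small and $n_1=n_2$ polynomial in $d$. The supposed procedure then gives $R(\hat H)<1/4$ with probability at least $2/3$. Since $P(\hat H)<1/2$, its slope satisfies $\hat H\subseteq\{\hat\beta^Tx>0\}$. Since $Q(\hat H)>3/4$, the vector $\hat\beta$ classifies more than three quarters of the labeled points correctly. This would imply NP = RP.

(b) Choose $b>0$ with $P(X_1\ge b/2)\le\gamma/3$. Let $U$ equal $b$ with probability $1-\gamma/3$, and otherwise take the negative value that makes $EU=0$. Let $v$ equal $s^{-1/2}$ on a uniformly chosen set of $s$ coordinates and zero elsewhere. Let $Q$ be the law of $Uv+Z$, where $Z\sim N(0,I_p)$ is independent of $U$. Then $Q$ has mean zero, and the halfspace $\{v^Tx\ge b/2\}$ shows that $\xi_s\le\gamma$.

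Let $\mathbf U$ collect the $n_1$ latent variables, and let primes denote independent copies. For $\varphi$ of degree at most $d$, the Hermite expansion for Gaussian additive models (Kunisky, Wein and Bandeira, 2022) and the Cauchy–Schwarz inequality give
$$(E_1\varphi-E_0\varphi)^2\le\operatorname{Var}_0\varphi\sum_{j=1}^d\frac{E(\mathbf U^T\mathbf U')^j\,E(v^Tv')^j}{j!}.$$
Hoeffding's inequality gives $E|\mathbf U^T\mathbf U'|^j\le(C_\gamma\sqrt{jn_1})^j$. The overlap $sv^Tv'$ is hypergeometric, and its factorial moments are at most those of a Poisson variable with mean $s^2/p\le1$. Hence $E(sv^Tv')^j\le(s^2/p)j^j$. The sum is therefore at most
$$\frac{s^2}p\sum_{j\ge1}\Big(\frac{eC_\gamma\sqrt{dn_1}}s\Big)^j,$$
which is at most $s^2/p$ when $dn_1\le c_\gamma s^2$. ∎

## References

"A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs." arXiv:2612.46328.

Awasthi, P., Balcan, M.-F., Haghtalab, N. and Zhang, H. (2016). "Learning and 1-bit compressed sensing under asymmetric noise." *Conference on Learning Theory*.

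Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). "The power of localization for efficiently learning linear separators with noise." *Journal of the ACM*, **63**.

Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017). "Computationally efficient robust sparse estimation in high dimensions." *Conference on Learning Theory*.

Chen, Z., Liao, J., Xu, W. and Yang, Y. "Optimal model averaging for imbalanced classification." *Statistica Sinica*, doi:10.5705/ss.202024.0012.

Daniely, A. (2015). "A PTAS for agnostically learning halfspaces." *Conference on Learning Theory*.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. A. and Viola, E. (2010). "Bounded independence fools halfspaces." *SIAM Journal on Computing*, **39**, 3441–3462.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). "Agnostic proper learning of halfspaces under Gaussian marginals." arXiv:2102.05629.

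Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures." *Symposium on Foundations of Computer Science*.

Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). "Computing high-dimensional confidence sets for arbitrary distributions." arXiv:2504.02723.

Guruswami, V. and Raghavendra, P. (2009). "Hardness of learning halfspaces with noise." *SIAM Journal on Computing*, **39**, 742–765.

Kanade, V. and Thaler, J. (2014). "Distribution-independent reliable learning." *Conference on Learning Theory*.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio." In *Mathematical Analysis, its Applications and Computation*, Springer.

Rockafellar, R. T. and Uryasev, S. (2000). "Optimization of conditional value-at-risk." *Journal of Risk*, **2**, 21–41.

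Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). "Boosting the margin: a new explanation for the effectiveness of voting methods." *The Annals of Statistics*, **26**, 1651–1686.

Warmuth, M. K., Glocer, K. A. and Vishwanathan, S. V. N. (2008). "Entropy regularized LPBoost." *Algorithmic Learning Theory*.

Zheng, Z. (2026). "Proper agnostic learning of affine halfspaces under log-concave marginals." arXiv:2611.04344.

Zou, J., Yuan, C., Zhang, X., Zou, G. and Wan, A. T. K. (2023). "Model averaging for support vector classifier by cross-validation." *Statistics and Computing*, **33**, 117.
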